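# Limits of uniform ergodicity for conditionally Gaussian Gibbs samplers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brown and Khare proved that a two-variable Gibbs sampler with a Gaussian conditional is hyper-$V$ uniformly ergodic if the conditional means and covariances are bounded and the marginal density is finite and continuous. We determine how heavy a tail and how strong a pole are compatible with uniform ergodicity of such samplers. Suppose that a sampler changes a parameter with an atomless law only by drawing it from Gaussian conditionals, and that its worst-case total variation distance is below one after $t$ such draws. Then the parameter has tails $O(\exp(-cR^{2/t}))$, and intervals of length $r$ have mass $O(r\log^{t-1}(1/r))$. For every $t$, each order is attained by a two-variable sampler whose Gaussian block has dimension two. Logistic regression with a regularized horseshoe prior and fixed global scale needs exactly two Gaussian updates, while no finite number suffices for a linear mixed model with gamma priors on the precisions. We also show that the conditions of Brown and Khare imply a one-step global minorization in dimension one and in no higher dimension.

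## 1. Introduction

A uniformly ergodic Markov chain has a burn-in that does not depend on where it starts. On unbounded spaces this property is uncommon, but it holds for several Gibbs samplers in which the parameter is Gaussian given a latent variable. The best-known case is the Pólya–Gamma sampler [2, 12]. These samplers have an invariant measure of the form

$$\phi_\omega(\beta)\,d\beta\,\mu(d\omega),\qquad \beta\in\mathbb R^p,\ \omega\in\Omega, \tag{1.1}$$

where $\mu$ is a probability measure and $\phi_\omega$ is the density of $N_p(m(\omega),\Sigma(\omega))$. Write $\pi(\beta)=\int\phi_\omega(\beta)\,\mu(d\omega)$ for the marginal density.

Brown and Khare [1, Theorem 5.1] showed that convergence can be read off from (1.1). In the present notation their assumptions are:

- **(A1)** $m(\omega)$ is bounded.
- **(A2)** $\Sigma(\omega)$ is bounded, which is the role of their Gaussian prior.
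- **(A3)** $\pi$ is finite and continuous.

They obtain a global minorization of the two-step kernel. They also obtain hyper-$V$ uniform ergodicity for $V(\beta)=\|\beta\|^2$, meaning geometric convergence in the $(1+V)$-weighted total variation norm, uniformly in the initial state. Random effects with unknown variance violate (A2), and shrinkage priors with a pole at zero violate (A3). One may hope to treat such targets with more steps, a different augmentation or a better scan.

In this work we find the limit of all such attempts. Let $\theta$ be a scalar parameter with an atomless law, and suppose that a sampler changes $\theta$ only through Gaussian conditional draws. The other variables may be updated in any way that preserves the target $\Pi$. If the worst-case total variation distance is less than one after $t$ Gaussian draws, then

$$\Pi(|\theta|>R)\le Ce^{-cR^{2/t}},\qquad \sup_{z\in\mathbb R}\Pi(|\theta-z|\le r)\le Cr\log^{t-1}(1/r) \tag{1.2}$$

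for $R>0$ and small $r>0$ (Theorem 2.2). These are the orders for a product of $t$ independent Gaussians. Read in the other direction, (1.2) is a lower bound on the burn-in that depends only on the target. In particular, a polynomial tail or a polynomial pole rules out uniform ergodicity for every sampler of this kind.

Both orders are attained within the class (1.1), with $p=2$ and $m\equiv0$ (Theorems 3.2 and 3.3). For centered Gaussian scale mixtures with bounded scales and a logarithmic pole of order $a$, as defined in Section 3, the least possible number of Gaussian updates is exactly $\lceil a\rceil+1$. The construction carries over to logistic regression. It gives a hyper-$V$ uniformly ergodic sampler under the regularized horseshoe prior with fixed global scale, where Nishimura and Suchard [8] prove geometric ergodicity of the usual sampler.

The case $p=1$ is different. There, under (A1), uniform ergodicity is equivalent to (A2) together with boundedness of $\pi$, and it always comes with a one-step global minorization (Theorem 5.1). For $p\ge2$, a one-step minorization can fail under (A1)–(A3) (Proposition 5.2). For the form of target considered in [1], this answers the question in their Section 6 of whether the form alone yields a global minorization.

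Necessary conditions on tails are known for other algorithms. Mengersen and Tweedie [7] and Jarner and Tweedie [4] show that geometric ergodicity of chains of random-walk type requires exponential tails. That theory relies on uniform control of the increments, which we do not assume. Papaspiliopoulos and Roberts [9] classify the stability of two specified Gibbs samplers for linear hierarchical models. For the standard scale-mixture augmentation, [8, Proposition 3.3] shows that the local scale degenerates as a coefficient approaches a pole of the prior. To our knowledge, the restrictions (1.2), which hold for every Gaussian augmentation, are new.

Section 2 proves (1.2) with explicit constants, and Section 3 shows that it is optimal. Section 4 treats logistic regression and linear mixed models. Section 5 concerns one-step minorization, and Section 6 lists some open problems.

## 2. General result on Gaussian updates

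All spaces are standard Borel. Let $\Pi$ be a probability measure on $\mathsf X$, and let $\theta:\mathsf X\to\mathbb R$ be measurable. For a Markov kernel $Q$ with invariant measure $\Pi$, put

$$d(Q)=\sup_{x\in\mathsf X}\|Q(x,\cdot)-\Pi\|_{\mathrm{TV}}\in[0,1].$$

A *global minorization* of $Q$ is a bound $Q(x,\cdot)\ge\epsilon\nu$ for all $x$, with $\epsilon>0$ and $\nu$ a probability measure. It implies $d(Q^n)\le(1-\epsilon)^n$. A kernel $P$ is uniformly ergodic if $d(P^n)\to0$.

We consider two kinds of updates.

- A **Gaussian update** for $\theta$ is specified by a joint law of $(X,\omega)$ with $X\sim\Pi$, under which $\theta(X)$ is Gaussian given $\omega$, possibly with variance zero. The update draws $\omega$ given $X$, and then draws a new $X$ given $\omega$.
- A **neutral update** for $\theta$ is any $\Pi$-invariant kernel that leaves the value of $\theta$ unchanged.

A kernel has **order $t$** for $\theta$ if it is a finite product of such updates, $t$ of which are Gaussian. Different updates may use different augmentations, and the product need not be reversible. A random choice among Gaussian updates, with fixed probabilities, is again a Gaussian update, since the choice can be included in $\omega$.

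Throughout, $\phi$ is the standard normal density and $Z,Z_1,Z_2$ are independent standard normal variables. The letters $c$ and $C$ denote positive constants that may change between occurrences. Since $\sigma\mapsto\sigma^{-1}\phi(\ell/\sigma)$ increases on $(0,\ell]$,

$$\sigma^{-1}\phi(z/\sigma)\le L^{-1}\phi(\ell/L)\qquad\text{whenever }0<\sigma\le L\le\ell\le|z|. \tag{2.1}$$

**Lemma 2.1.** *Let $\xi\sim N(m,\sigma^2)$ with $s=(m^2+\sigma^2)^{1/2}>0$, and let $W=|\xi|/s$. Then*

$$\mathbb E W^2=1,\qquad \mathbb E e^{W^2/4}\le2,\qquad \mathbb P(W\le u)\le2u\quad(u>0).$$

*Proof.* We may take $s=1$. The first claim is immediate. Writing $\xi=m+\sigma Z$, the Cauchy–Schwarz inequality gives $W^2\le1+Z^2$, so $\mathbb Ee^{W^2/4}\le e^{1/4}\sqrt2<2$.

For the last claim, the case $\sigma=0$ is trivial. Otherwise it is enough to bound the density of $\xi$ by one on $[-1/2,1/2]$. If $\sigma\ge2/5$, the density is at most $\frac52\phi(0)<1$. If $\sigma<2/5$, then $|m|>9/10$, and (2.1) with $L=\ell=2/5$ bounds the density on this interval by $\frac52\phi(1)<1$. ∎

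Let $H_t$ be the distribution function of a product of $t$ independent uniform variables on $(0,1)$. Thus $H_t(u)=1$ for $u\ge1$, and

$$H_t(u)=u\sum_{k=0}^{t-1}\frac{\log^k(1/u)}{k!},\qquad 0<u<1.$$

**Theorem 2.2 (Tails and poles).** *Suppose that the law of $\theta$ under $\Pi$ has no atoms. Let $Q$ have order $t\ge1$ for $\theta$, and suppose that $d(Q)\le1-\epsilon$ for some $\epsilon\in(0,1]$. Let $z\in\mathbb R$ and $b>0$.*

1. *If $\Pi(|\theta-z|>b)\le\epsilon/4$, then for every $R>0$,*
$$\Pi(|\theta-z|>R)\le\frac{2^{t+1}}{\epsilon}\exp\left\{-\frac{\epsilon^2}{256\,t}\Big(\frac Rb\Big)^{2/t}\right\}.$$
2. *If $\Pi(|\theta-z|<b)\le\epsilon/4$, then for every $r>0$,*
$$\Pi(|\theta-z|\le r)\le\frac2\epsilon\,H_t\left(\Big(\frac{16t}{\epsilon}\Big)^{t/2}\frac rb\right).$$

*In particular, (1.2) holds.*

*Proof.* Replacing $\theta$ by $\theta-z$, we may take $z=0$. Start from $X_0\sim\Pi$ and carry out the updates that make up $Q$. The states and latent variables, listed in the order in which they are drawn, form a finite Markov chain, and every state has law $\Pi$.

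Let $\omega_i$ be the latent variable of the $i$th Gaussian update. Let $N(m_i,\sigma_i^2)$ be the corresponding conditional law of $\theta$, and put $s_i=(m_i^2+\sigma_i^2)^{1/2}$. Since $\theta$ has no atom at zero, $s_i>0$ almost surely.

Neutral updates preserve $\theta$, so we can write $\theta_{i-1}$ and $\theta_i$ for its values just before and just after the $i$th Gaussian update. Then $\theta_0=\theta(X_0)$, and $\theta_t$ is the final value. Define the forward and backward ratios

$$F_i=|\theta_i|/s_i,\qquad B_i=|\theta_{i-1}|/s_i.$$

They satisfy

$$|\theta_0|\,F_1\cdots F_t=|\theta_t|\,B_1\cdots B_t. \tag{2.2}$$

Given $\omega_i$ and everything drawn before it, $\theta_i$ has law $N(m_i,\sigma_i^2)$. Hence each $F_i$ obeys the bounds of Lemma 2.1 conditionally on $X_0$.

By stationarity, $\theta_{i-1}$ also has law $N(m_i,\sigma_i^2)$ given $\omega_i$. By the Markov property, this remains true if we also condition on everything drawn after $\omega_i$. Hence each $B_i$ obeys the bounds of Lemma 2.1 conditionally on $B_{i+1},\dots,B_t$. In particular, $2B_i$ is conditionally stochastically larger than a uniform variable. Integrating out $B_1,\dots,B_t$ in this order gives

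$$\mathbb E\exp\Big(\frac14\sum_{i=1}^tB_i^2\Big)\le2^t,\qquad \mathbb P(B_1\cdots B_t\le u)\le H_t(2^tu). \tag{2.3}$$

For part 1, let $\delta=\epsilon/(8t)$ and

$$E=\{|\theta_t|\le b,\ F_i>\delta\text{ for all }i\}.$$

The assumption on $d(Q)$ gives $\mathbb P(|\theta_t|\le b\mid X_0)\ge3\epsilon/4$. Therefore $\mathbb P(E\mid X_0)\ge3\epsilon/4-2t\delta=\epsilon/2$.

On $E\cap\{|\theta_0|>R\}$, identity (2.2) gives $B_1\cdots B_t\ge\delta^tR/b$. The arithmetic–geometric mean inequality then gives $\sum_iB_i^2\ge t\delta^2(R/b)^{2/t}$. By (2.3) and Markov's inequality,

$$\frac\epsilon2\,\Pi(|\theta|>R)\le\mathbb P(E,\ |\theta_0|>R)\le2^t\exp\Big\{-\frac{t\delta^2}{4}(R/b)^{2/t}\Big\}.$$

For part 2, let $M=(4t/\epsilon)^{1/2}$ and

$$E'=\{|\theta_t|\ge b,\ F_i\le M\text{ for all }i\}.$$

As before, $\mathbb P(E'\mid X_0)\ge3\epsilon/4-t/M^2=\epsilon/2$. On $E'\cap\{|\theta_0|\le r\}$, identity (2.2) gives $B_1\cdots B_t\le M^tr/b$. Thus (2.3) yields

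$$\frac\epsilon2\,\Pi(|\theta|\le r)\le H_t\big((2M)^tr/b\big).$$

Finally, the distribution function of $\theta$ is uniformly continuous, so a single $b$ works in part 2 for all $z$. This gives (1.2). ∎

Identity (2.2) is a multiplicative version of the forward–backward martingale decomposition of Lyons and Zheng [6]. Peyre [11] used a decomposition of that kind to prove the Carne–Varopoulos bound. Here it is applied to Gaussian draws of arbitrary location and scale, and the assumption $d(Q)<1$ controls the endpoint even when the initial value is very unlikely.

A simple example explains the orders in (1.2). Let $\Pi=N_t(0,I)$ and $\theta(x)=x_1\cdots x_t$. Each coordinate update is Gaussian for $\theta$, and one sweep produces an exact draw. Moreover,

$$\Pi(|\theta|>R)\ge\mathbb P(|Z|>R^{1/t})^t,\qquad \Pi(|\theta|\le r)\ge(2\phi(1))^tH_t(r).$$

This example uses $t$ blocks and a nonlinear parameter. The next section attains the same orders with a linear parameter in a two-variable sampler.

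## 3. Optimal tail and pole orders

Consider a target (1.1), and now let $\Pi$ denote its $\beta$-marginal. On the set $\mathsf X=\{\pi<\infty\}$, which has full Lebesgue measure, the Gibbs sampler has marginal kernel

$$P(\beta,d\beta')=\left[\int\frac{\phi_\omega(\beta)}{\pi(\beta)}\,\phi_\omega(\beta')\,\mu(d\omega)\right]d\beta'.$$

The kernel $P^t$ has order $t$ for every linear function of $\beta$. Bounds on $m(\omega)$ and $\Sigma(\omega)$ are understood up to $\mu$-null sets.

Under (A1) and (A2), the function $V(\beta)=\|\beta\|^2$ satisfies the uniform drift condition $PV\le K$ of [1]. If $|f|\le1+V$, then $|Pf|\le1+K$, and therefore

$$\sup_{\beta\in\mathsf X}\ \sup_{|f|\le1+V}\Big|P^{n+1}f(\beta)-\int f\,d\Pi\Big|\le2(1+K)\,d(P^n). \tag{3.1}$$

So under (A1) and (A2), a global minorization of any power of $P$ gives hyper-$V$ uniform ergodicity.

Both constructions arrange the Gaussian components in $t$ levels. A typical draw from a component falls where the lower levels carry a fixed share of the density.

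**Lemma 3.1.** *Partition $\Omega$ into measurable levels $\Omega_0,\dots,\Omega_{t-1}$ with $\mu(\Omega_0)>0$, and put $\pi_j=\int_{\Omega_j}\phi_\omega\,\mu(d\omega)$. Let $D\subseteq\mathbb R^p$ be measurable. Assume the following.*

1. *There is a function $\psi\ge0$, vanishing outside $D$ and with positive integral, such that $\phi_\omega\ge\psi$ for all $\omega\in\Omega_0$.*
2. *There are $\gamma,C>0$ such that, for all $j\ge1$ and $\omega\in\Omega_j$, the density $\phi_\omega$ gives probability at least $\gamma$ to*
$$D\cap\Big\{\sum_{i\ge j}\pi_i\le C\sum_{i<j}\pi_i\Big\}.$$

*Then the kernel $P_D(\beta,\cdot)=P(\beta,\cdot\cap D)$ satisfies $P_D^t(\beta,d\beta')\ge c\,\psi(\beta')\,d\beta'$ for all $\beta\in\mathsf X$. In particular, $P^t$ has a global minorization.*

*Proof.* From any initial state, the sampler draws $\omega^{(1)},\beta^{(1)},\dots,\omega^{(t)},\beta^{(t)}$.

If $\omega^{(i)}$ has level $j\ge1$, then with probability at least $\gamma/(1+C)$ we have $\beta^{(i)}\in D$ and $\omega^{(i+1)}$ has level less than $j$. If $\omega^{(i)}$ has level zero, then with probability at least $\int\psi\pi_0/\pi>0$ we have $\beta^{(i)}\in D$ and $\omega^{(i+1)}$ has level zero.

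If the relevant event occurs for each $i=1,\dots,t-1$, then $\omega^{(t)}\in\Omega_0$, and the conditional density of $\beta^{(t)}$ is at least $\psi$. ∎

Let $a>0$. We say that a law on $\mathbb R$ has a **logarithmic pole of order $a$** if it is the law of $\sigma Z$, where $\sigma>0$ is bounded and independent of $Z$, and near zero $\sigma$ has a density lying between two positive multiples of $\log^{a-1}(1/\sigma)$. Such a law satisfies

$$\mathbb P(|\sigma Z|\le r)\ge2\phi(1)\,r\,\mathbb E[\sigma^{-1};\,\sigma\ge r]\ge c\,r\log^a(1/r) \tag{3.2}$$

for small $r$.

**Theorem 3.2 (Optimal pole order).** *Let $\Lambda$ have a logarithmic pole of order $a>0$, and let $t=\lceil a\rceil+1$.*

1. *If $\theta$ has law $\Lambda$, then every kernel $Q$ of order $1,\dots,t-1$ for $\theta$ has $d(Q)=1$.*
2. *There is a target (1.1) with $p=2$, $m\equiv0$ and bounded covariances, whose first coordinate has law $\Lambda$, such that $P^t$ has a global minorization. This sampler is hyper-$V$ uniformly ergodic.*

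Taking $a=t-1$ shows that the second bound in (1.2) is attained for each $t\ge2$. For $t=1$, independent Gaussian sampling attains both bounds.

*Proof.* Part 1 follows from Theorem 2.2 and (3.2), since $t-2<a$. We prove part 2 in three steps, writing $\beta=(x,y)$.

*Step 1: the components.* Put $\tau=\log(1/\sigma)$. Choose $T\ge2t$ so large that $\mathbb P(\tau\le T)>0$ and that on $(T,\infty)$ the variable $\tau$ has a density $q$ with

$$c_1\tau^{a-1}e^{-\tau}\le q(\tau)\le c_2\tau^{a-1}e^{-\tau}.$$

On $(T,\infty)$, define

$$q_j(\tau)=\frac{c_1}{t}\,\tau^{j-1}e^{-\tau}\quad(1\le j\le t-2),\qquad q_{t-1}=q-\sum_{j=1}^{t-2}q_j.$$

Since $t-2<a\le t-1$, we have $0\le q_{t-1}(\tau)\le c_2\tau^{t-2}e^{-\tau}$.

The latent variable is $\omega=(j,\tau)$, and its level is $j$. If $\tau\le T$, set $j=0$ and $\beta=(e^{-\tau}Z_1,Z_2)$. If $\tau>T$, choose $j\in\{1,\dots,t-1\}$ with probability $q_j(\tau)/q(\tau)$ and set

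$$x=e^{-\tau}Z_1,\qquad y=\tau^{1-j}\,(Z_1+Z_2/\tau). \tag{3.3}$$

Then $x$ has law $\Lambda$, and the components are centered Gaussians with bounded covariances. At level zero, $\tau$ ranges over a bounded set. The level-zero densities therefore have a common positive lower bound on $[0,1]\times[0,3]$. This gives condition 1 of Lemma 3.1 with $D=[-1,1]\times\mathbb R$.

For $1\le j\le t-1$, define

$$S_j(x,y)=\int_T^\infty\tau^{2j-1}\exp\Big\{-\frac{u^2}{2}-\frac{\tau^2(v-u)^2}{2}\Big\}\,d\tau,\qquad u=e^\tau x,\quad v=\tau^{j-1}y.$$

Under (3.3), $(Z_1,Z_2)=(u,\tau(v-u))$, and this map of $(x,y)$ has Jacobian $e^\tau\tau^j$. Consequently,

$$\pi_j\le CS_j\quad(1\le j\le t-1),\qquad \pi_j\ge cS_j\quad(1\le j\le t-2). \tag{3.4}$$

*Step 2: an upper bound for every level.* We claim that

$$S_j(x,y)\le Cy^{-2}\qquad(x\in\mathbb R,\ y>0). \tag{3.5}$$

Put $h(\tau)=u/v=(x/y)e^\tau\tau^{1-j}$. The integrand of $y^2S_j$ is

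$$\tau v^2\exp\Big\{-\frac{v^2}{2}\big[h^2+\tau^2(1-h)^2\big]\Big\}.$$

Where $h\le1/2$, it is at most $\tau v^2e^{-\tau^2v^2/8}$. Substituting $w=\tau v=\tau^jy$ bounds this part of the integral by $\int_0^\infty we^{-w^2/8}\,dw=4$.

Where $h>1/2$, the inequality $ze^{-kz/2}\le1/k$, valid for $z,k>0$, bounds the integrand by

$$\frac{4\tau}{1+\tau^2(1-h)^2}.$$

This region is nonempty only if $x>0$. In that case $h'\ge h/2$, because $\tau\ge2t$. So the region is a half-line with left endpoint $\tau_0\ge T$, and on it

$$2h\ge e^{(\tau-\tau_0)/2}\ge\tau/\tau_0.$$

It follows that $\tau\le4\tau_0h'$. This part of the integral is therefore at most

$$\int_{\tau_0}^\infty\frac{16\,\tau_0h'}{1+\tau_0^2(1-h)^2}\,d\tau\le16\int_{\mathbb R}\frac{dz}{1+z^2}.$$

This proves (3.5).

*Step 3: a matching bound for the level below.* Fix a component $(j,n)$ with $j\ge1$ and real $n>T$. The event $\{1\le Z_1\le2,\ 0\le Z_2\le1\}$ has a fixed positive probability, and on it

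$$0<x\le2e^{-n}\le1,\qquad 1\le n^{j-1}y\le3. \tag{3.6}$$

We show that (3.6) implies $\pi_{j-1}(x,y)\ge cy^{-2}$, with $c$ independent of $n$.

If $j=1$, this follows from the lower bound on the level-zero densities, since $1\le y\le3$.

Let $j\ge2$ and $n\ge4T$. In the integral defining $S_{j-1}$, restrict to $n/4\le\tau\le n/2$. There

$$0<u\le\tau u\le ne^{-n/2}\le1,\qquad 0<\tau v=\tau^{j-1}y\le3.$$

Hence

$$S_{j-1}(x,y)\ge e^{-5}(n/4)^{2j-2}\ge e^{-5}4^{2-2j}y^{-2}.$$

If $j\ge2$ and $T<n<4T$, the point lies in the compact set $[0,1]\times[(4T)^{1-j},3]$. On this set $y^2S_{j-1}$ is bounded away from zero, as one sees by restricting the integral to $[T,T+1]$. In both cases (3.4) transfers the bound to $\pi_{j-1}$.

Together with (3.4) and (3.5), this shows that $\sum_{i\ge j}\pi_i\le C\pi_{j-1}$ on the set (3.6). Lemma 3.1 applies with $D=[-1,1]\times\mathbb R$, and (3.1) completes the proof. ∎

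The coordinate $y$ in (3.3) is a noisy, rescaled copy of $x/\sigma$. In this respect the construction draws on the non-centered parametrizations of Papaspiliopoulos, Roberts and Sköld [10].

The uniform drift and local minorization conditions of [1, Theorem 2.1] always imply $d(P^2)<1$. For $a>1$, the samplers above have $d(P^2)=1$. They are thus hyper-$V$ uniformly ergodic, although $P$ fails those conditions for every choice of drift function.

We next keep (A1) and (A3) and drop (A2).

**Theorem 3.3 (Optimal tail order).** *For every $t\ge2$, there is a target (1.1) with $p=2$, $m\equiv0$ and a bounded continuous density $\pi$, such that $P^t$ has a global minorization and*

$$\Pi(|\beta_1|>R)\ge e^{-CR^{2/t}}\qquad(R\ge1).$$

*For this sampler, $d(P^{t-1})=1$.*

*Proof.* Again write $\beta=(x,y)$. Level zero has one component, with unnormalized joint density $g_0(\beta)=e^{-\|\beta\|^2/2}$. For $1\le j\le t-1$, level $j$ has one component for each integer $k\ge1$, with unnormalized joint density

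$$g_{j,k}(\beta)=\exp\Big\{-4jk^2-\frac{x^2}{2k^{2j}}-\frac{\xi_k^2}{2}\Big\},\qquad \xi_k=8(2^ky-x).$$

The sum of these functions converges uniformly, and

$$\int g_{j,k}=e^{-4jk^2}k^j2^{-k-3}\int g_0.$$

After normalization they therefore define a target (1.1) with bounded continuous $\pi$. Under component $(j,k)$, the variables $x/k^j$ and $\xi_k$ are independent standard normals.

Component $(j,k)$ gives a fixed positive probability to the set where $k^j\le x\le2k^j$ and $|\xi_k|\le1$. On this set $x\ge1$, so $7/8\le2^ky/x\le9/8$. It follows that $0<y\le x$, that $g_0\ge e^{-x^2}$, and that $|\xi_l|\ge2x$ for all $l\ne k$. Hence

$$g_{i,l}\le e^{-4l^2}g_0\qquad(l\ne k,\ i\ge1).$$

With the convention $g_{0,k}=g_0$, we also have on this set

$$g_{i,k}\le e^{-4jk^2}\le g_{j-1,k}\qquad(i\ge j).$$

For $j=1$, the second inequality follows from $x^2\le4k^2$. For $j\ge2$, it follows from $x^2/(2k^{2j-2})+\xi_k^2/2\le2k^2+1/2\le4k^2$.

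Summing these bounds gives

$$\sum_{i\ge j}\sum_{l\ge1}g_{i,l}\le t\,(g_{j-1,k}+g_0).$$

Lemma 3.1 applies with $D=\mathbb R^2$ and $C=2t$.

For the tail bound, take $k=\lceil R^{1/t}\rceil\le2R^{1/t}$. Component $(t-1,k)$ alone gives

$$\Pi(|x|>R)\ge c\,e^{-4(t-1)k^2}2^{-k}\,\mathbb P(|Z|>k)\ge e^{-CR^{2/t}}.$$

Theorem 2.2 now rules out $d(P^{t-1})<1$. ∎

## 4. Examples

### 4.1. The Pólya–Gamma sampler with shrinkage priors

Consider logistic regression with arbitrary covariates $X_1,\dots,X_n\in\mathbb R^p$ and responses $Y_i\in\{0,1\}$. Give the coefficients $\beta_1,\dots,\beta_p$ independent priors with a common atomless law $\Lambda$.

**Theorem 4.1.**

1. *Suppose that $\Lambda([-r,r])\ge cr^\alpha$ for some $\alpha\in(0,1)$ and all small $r$. Then, for any augmentation of the posterior, every kernel $Q$ of finite order for $\beta_1$ has $d(Q)=1$.*
2. *Suppose that $\Lambda$ has a logarithmic pole of order $a$. Over all augmentations, the least order for $\beta_1$ of a kernel with $d(Q)<1$ is $t=\lceil a\rceil+1$. It is attained by $P^t$, where $P$ is a hyper-$V$ uniformly ergodic sampler of the form (1.1) with Gaussian block of dimension $2p$.*

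*Proof.* The likelihood is bounded below on $[-1,1]^p$. So for $r\le1$, the posterior probability of $\{|\beta_1|\le r\}$ is at least $c\Lambda([-r,r])$. Part 1 and the lower bound in part 2 follow from Theorem 2.2 and (3.2).

For the construction, augment each prior independently as in Theorem 3.2. This gives pairs $z_k=(\beta_k,\eta_k)$ and latent variables $\omega_k$. Let $G$ be the kernel called $P_D$ in that proof, where $D=[-1,1]\times\mathbb R$.

Add the Pólya–Gamma variables $w_1,\dots,w_n$ of [12]. Given $\beta$, they are independent with laws $\mathrm{PG}(1,X_i^\top\beta)$, each of mean at most $1/4$. Given $w$, the likelihood is replaced by

$$h_w(\beta)=\exp\Big\{\kappa^\top\beta-\frac12\sum_{i=1}^nw_i(X_i^\top\beta)^2\Big\},\qquad \kappa=\sum_{i=1}^n(Y_i-\tfrac12)X_i.$$

Let $P$ be the marginal kernel of the Gibbs sampler with blocks $z=(z_1,\dots,z_p)$ and $(\omega,w)$. Given $z$, the variables $\omega_1,\dots,\omega_p,w$ are independent, and $\omega_k$ has the same conditional law given $z_k$ as in Theorem 3.2.

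Given $(\omega,w)$, the vector $z$ is Gaussian, with density proportional to $h_w(\beta)\prod_k\phi_{\omega_k}(z_k)$. Its covariance is at most the covariance under $\prod_k\phi_{\omega_k}$, and its mean is its covariance applied to a fixed vector. Thus (A1) and (A2) hold.

Let $\sigma_0$ bound the scale $\sigma$. The normalizing constant of this Gaussian density is at most $\exp(\sigma_0^2\|\kappa\|^2/2)$. From any state, $\sum_iw_i\le n/2$ with probability at least $1/2$, and then $h_w\ge c$ on $[-1,1]^p$. Therefore

$$P(z,dz')\ge c\prod_{k=1}^pG(z_k,dz_k').$$

Iterating this bound and applying the minorization of $G^t$ from Lemma 3.1 gives a global minorization of $P^t$. Now apply (3.1). ∎

Nishimura and Suchard [8] regularize a prior $\beta_k\mid\lambda_k\sim N(0,\lambda_k^2)$ by multiplying its density by $\exp(-\beta_k^2/(2\zeta^2))$. Here the slab width $\zeta$ is fixed, and a fixed global scale is absorbed into $\lambda_k$. The result is a mixture with scales $\sigma=(\lambda^{-2}+\zeta^{-2})^{-1/2}\le\zeta$, in which the law of $\lambda$ is reweighted by $\sigma/\lambda$.

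If the density of $\lambda$ has a finite positive limit at zero, this mixture has a logarithmic pole of order one. This is the case for the horseshoe, so exactly two Gaussian updates are needed.

For the regularized normal-gamma prior, $\lambda^2$ has a gamma law with some shape $s$, and $\Lambda([-r,r])\ge cr^{2s}$ for small $r$. Combining [8, Theorem 3.6] with Theorem 4.1 gives a complete classification.

| Shape | Least order for $\beta_1$ with $d(Q)<1$ | Source |
|---|---|---|
| $s>1/2$ | 1 | [8, Theorem 3.6] |
| $s=1/2$ | 2 | Theorem 4.1, part 2 |
| $s<1/2$ | no finite order | Theorem 4.1, part 1 |

### 4.2. Gibbs samplers for linear mixed models

Linear regression with a full-rank design and independent Gaussian and inverse-Wishart priors has a hyper-$V$ uniformly ergodic Gibbs sampler [1, Section 5]. De la Cruz and Humeniy [3] prove a two-step minorization for regression with heavy-tailed errors, and note that their argument does not reach mixed models. In the Gaussian mixed model, the conclusion itself fails.

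For arbitrary design matrices $X$ and $W$, and $q\ge1$, let

$$Y\mid\beta,u,\lambda_e\sim N_n(X\beta+Wu,\lambda_e^{-1}I),\qquad u\mid\lambda_u\sim N_q(0,\lambda_u^{-1}I).$$

Give $\beta$ a nondegenerate Gaussian prior. Give $\lambda_e$ and $\lambda_u$ independent gamma priors with positive shapes $a_e,a_u$ and positive rates $b_e,b_u$.

**Proposition 4.2.** *For every data set, no sampler for this posterior that is a finite product of Gaussian and neutral updates for $u_1$ is uniformly ergodic.*

*Proof.* After the precisions are integrated out, the posterior density of $(\beta,u)$ is proportional to the prior density of $\beta$ times

$$\big(b_e+\tfrac12\|Y-X\beta-Wu\|^2\big)^{-a_e-n/2}\big(b_u+\tfrac12\|u\|^2\big)^{-a_u-q/2}.$$

On $\{\|\beta\|\le1\}$, the density is thus at least $c(1+\|u\|)^{-C}$. Hence $\Pi(|u_1|>R)\ge cR^{-C}$ for $R\ge1$, which contradicts (1.2) for every $t$. ∎

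This covers every blocking and linear reparametrization of $(\beta,u)$ whose blocks are drawn from their full conditionals, combined with any invariant update of the precisions given $(\beta,u)$. It does not cover updates of the precisions with $u$ integrated out.

## 5. Qualitative results on one-step global minorization

The constructions of Section 3 need a second Gaussian coordinate. With only one, extra steps do not help.

**Theorem 5.1.** *Consider (1.1) with $p=1$. If $d(P^t)<1$ for some $t$, then (A2) holds and $\pi$ is bounded. Under (A1), the following are equivalent:*

1. *$P$ is uniformly ergodic.*
2. *(A2) holds and $\pi$ is bounded.*
3. *$P$ has a global minorization.*
4. *$P$ is hyper-$V$ uniformly ergodic for $V(\beta)=\beta^2$.*

*Proof.* Write $\Sigma(\omega)=\sigma^2(\omega)$ and $s^2=m^2+\sigma^2$. Let $\mu_x(d\omega)=\phi_\omega(x)\mu(d\omega)/\pi(x)$ be the conditional law of $\omega$. In the first two steps, assume $d(P^t)\le1-\epsilon$ with $\epsilon>0$.

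*Step 1: the variances are bounded.* Suppose not. For every $A>0$, there is then a set of positive $\mu$-measure on which $\sigma\ge A$ and $(m,\sigma)$ is bounded. Integrating over this set gives $\pi(x)\ge c_Ae^{-x^2/A^2}$.

Fix $b,L>0$. By Lemma 2.1, a component with $s>L$ gives probability at most $2b/L$ to $[-b,b]$. By (2.1), a component with $s\le L$ has $\phi_\omega(x)\le L^{-1}\phi(x/(2L))$ for $|x|\ge2L$. For such $x$,

$$P(x,[-b,b])\le\frac{2b}{L}+\frac{\phi(x/(2L))}{L\,\pi(x)}.$$

The last term tends to zero as $|x|\to\infty$, and $L$ is arbitrary. So $P(x,[-b,b])\to0$ for every $b$.

It follows that $P$ preserves the class of bounded measurable functions on $\mathsf X$ that vanish at infinity. Thus $P^t(x,[-b,b])\to0$ for every $b$, which gives $d(P^t)=1$. This is a contradiction.

*Step 2: the density is bounded.* We first show that one step rarely lowers the density by a large factor:

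$$P\big(x,\{\pi<u^2\pi(x)\}\big)\le3u\qquad(x\in\mathsf X,\ 0<u<1). \tag{5.1}$$

The set $I_\omega=\{y:\phi_\omega(y)\ge u\phi_\omega(x)\}$ is an interval $[a_\omega,b_\omega]$ containing $x$. Under $\phi_\omega$, its complement has probability at most $\mathbb P(Z^2>2\log(1/u))\le u$.

Let $J(y)=\mu_x\{\omega:b_\omega\ge y\}$. For $y\ge x$,

$$\pi(y)\ge\int_{\{b_\omega\ge y\}}u\,\phi_\omega(x)\,\mu(d\omega)=u\,\pi(x)J(y).$$

Draw $\omega\sim\mu_x$ and then $X'\sim\phi_\omega$. Since $J$ is the upper-tail function of $b_\omega$, we have $\mathbb P(J(b_\omega)<u)\le u$. Outside this event, $x\le X'\le b_\omega$ implies $\pi(X')\ge u^2\pi(x)$.

The same argument with left endpoints covers $a_\omega\le X'\le x$, outside another event of probability at most $u$. Adding the probability that $X'\notin I_\omega$ proves (5.1).

Now take $u=\epsilon/(6t)$. Applying (5.1) at each step gives

$$P^t\big(x,\{\pi<u^{2t}\pi(x)\}\big)\le\epsilon/2.$$

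Choose $h$ with $\Pi(\pi\ge h)\le\epsilon/4$. Then $P^t(x,\{\pi<h\})\ge3\epsilon/4$. Comparing the two bounds gives

$$\pi(x)\le h\,(6t/\epsilon)^{2t}\qquad(x\in\mathsf X).$$

The set $\mathsf X$ is dense, and $\pi$ is lower semicontinuous by Fatou's lemma. So the bound holds on all of $\mathbb R$.

*Step 3: a one-step minorization.* Assume that $|m|\le M$, that $\sigma\le\sigma_0$ and that $\pi$ is bounded. Choose $L>0$ with $q=\mu(\sigma\ge3L)>0$.

For $|x|\ge2\max(M,L)$ we have $|x|/2\le|x-m|\le3|x|/2$. Components with $\sigma<L$ then satisfy $\phi_\omega(x)\le L^{-1}\phi(x/(2L))$, by (2.1). Components with $\sigma\ge3L$ satisfy $\phi_\omega(x)\ge\sigma_0^{-1}\phi(x/(2L))$. The odds of $\{\sigma\ge L\}$ under $\mu_x$ are therefore at least $qL/\sigma_0$.

For the remaining $x$, the integral $\int_{\{\sigma\ge L\}}\phi_\omega(x)\,\mu(d\omega)$ is bounded below and $\pi(x)$ is bounded above. Hence $\inf_x\mu_x(\sigma\ge L)>0$.

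The Gaussian densities with $|m|\le M$ and $L\le\sigma\le\sigma_0$ have a common positive lower bound on $[0,1]$. So $P$ has a global minorization.

We have shown that statement 1 implies 2 and that 2 implies 3. Statements 2 and 3 together imply 4 by (3.1). Each of 3 and 4 implies 1. ∎

As a consequence, collapsing a Gibbs sampler can destroy uniform ergodicity. Integrating $y$ out of the sampler in Theorem 3.2 leaves a target (1.1) with $p=1$ and unbounded density, whose sampler is not uniformly ergodic. By contrast, collapsing cannot increase the $L^2$ operator norm [5].

For $p=1$, conditions (A1) and (A3) imply that $\pi$ is bounded, because (2.1) gives $\phi_\omega(x)\le1$ whenever $|x-m(\omega)|\ge1$. So (A1)–(A3) yield a one-step global minorization in dimension one. This does not extend to higher dimensions.

**Proposition 5.2.** *For every $p\ge2$, there is a target satisfying (A1)–(A3) for which $d(P)=1$. In particular, $P$ has no global minorization.*

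*Proof.* It is enough to treat $p=2$, since independent standard normal coordinates can be appended. Consider a regression with one observation and a missing covariate,

$$Y=\beta_1+\omega\beta_2+e,$$

where $\beta_1,\beta_2,\omega,e$ are independent standard normal variables. For any observed $Y$, the posterior has the form (1.1) with

$$m(\omega)=\frac{Yv}{2+\omega^2},\qquad \Sigma(\omega)=I-\frac{vv^\top}{2+\omega^2},\qquad v=(1,\omega)^\top.$$

These are bounded, and

$$\pi(\beta)\propto e^{-\|\beta\|^2/2}(1+\beta_2^2)^{-1/2}\exp\Big\{-\frac{(Y-\beta_1)^2}{2(1+\beta_2^2)}\Big\}$$

is continuous.

Start the chain at $\beta=(Y-2k,1)$. Then $\omega\sim N(k,1/2)$, and the next state $\beta'$ satisfies

$$\mathbb E\big[(\beta_2')^2\mid\omega\big]\le\frac{2+Y^2}{2+\omega^2}.$$

Hence $\beta_2'\to0$ in probability as $k\to\infty$. The posterior law of $\beta_2$ has no atom, so $d(P)=1$. ∎

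The two steps in the minorization of [1, Theorem 5.1] are therefore necessary for every $p\ge2$.

## 6. Summary and future directions

The form of the invariant measure can rule out uniform ergodicity as well as establish it. With $t$ Gaussian updates, a sampler can bring its worst-case distance below one only if the parameter has tails and poles no worse in order than those of a product of $t$ Gaussians. Two-variable samplers with a two-dimensional Gaussian block attain both orders. For a scalar Gaussian block, bounded conditional variances and a bounded density are necessary, however many steps are allowed.

Several questions remain. We do not claim that (1.2) is sufficient for a given target to admit a uniformly ergodic Gaussian augmentation, and a full characterization of such targets is open. The sampler in Theorem 4.1 is analyzed only qualitatively, and we have not studied how its rate or its cost per step depends on $n$ and $p$. Finally, the proof of Theorem 2.2 uses normality only through Lemma 2.1, so it is natural to ask for the optimal orders under other families of conditionals.
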